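# Overlap, False Consensus, and Monostable Perception: Tight Bounds for Information Substitutes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Kong's model of perception, $n$ agents hold the components of a stimulus and exchange deterministic public messages until their beliefs stabilize. We study finite information structures whose components are substitutes, that is, independent given the target. Kong showed that two $\epsilon$-consensuses with overlap at least $\rho$ then have beliefs within total variation distance $\sqrt{2n\epsilon/\rho}$. We determine the worst-case distance up to a factor of 32 for all $n,\epsilon,\rho$. For $\rho\le 1/2$ it has order
$$\min\Big\{1,\ \sqrt{n\epsilon\ln(1/\rho)}+\sqrt{\epsilon/\rho}+\frac{n\epsilon}{\rho\ln(1/\rho)}\Big\}.$$
We also determine the worst case, up to a constant factor, for $\beta$-equilibria, in which no message is worth its cost at price $\beta$. At fixed overlap it vanishes exactly when $\beta\ln(n+1)\to0$, whereas Kong's argument needs $\beta=O(n^{-2})$. Finally, for two protocols that always end in $\beta$-equilibria, the mean squared distance is at most a universal constant times $\beta$ times their total information cost. This last bound involves neither $n$ nor an overlap assumption.

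## 1 Introduction

A photograph of a duck looks like a duck whether we inspect the beak or the feathers first. An ambiguous drawing can settle into different readings depending on where we start. Kong [9] explains the contrast by treating perception as communication among $n$ agents, each of whom sees one component of the stimulus. A stable perception is a state in which little remains to be said. The main theorem of [9] concerns components that are *substitutes*, meaning independent given the target. It states that two $\epsilon$-consensuses whose overlap exceeds $2n\epsilon/d^2$ have beliefs at distance less than $d$.

The agents stand for neurons, so $n$ is large, and two routes through a stimulus may overlap very little. This raises the question: how far apart can two stable perceptions of substitutes actually be?

The natural approach is through accuracy. Bayesian agents who communicate eventually agree [1, 2, 7], and under suitable substitutes conditions they agree on nearly the full-information belief [6, 10]. In particular, Kong and Schoenebeck [10] bound the unaggregated information, or *regret*, of an $\epsilon$-consensus by $n\epsilon$. The theorem in [9] follows by charging all of this regret to the overlap of the two consensuses.

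That charge ignores the shape of the overlap. The overlap is a product set, so the agents must share its improbability, and they cannot all contribute a very surprising observation. We use this to compare two stable perceptions directly. The main tool is an inequality that bounds their joint effect on the belief by the sum of the agents' individual effects plus an interaction term.

Our first result replaces the bound of [9] by one that is tight up to a constant factor for all parameters (Theorem 4.1). It also gives the exact leading constant as $\epsilon\to0$ with $n$ and the overlap fixed. The required overlap can drop exponentially, for instance from order $1/\ln n$ to $1/n$. The matching lower bound shows that, at fixed overlap, the dependence on $n\epsilon$ is unavoidable.

Equilibrium, the other notion of stability in [9], behaves differently. Under substitutes, we again find the worst case up to a constant factor, and now $n$ enters only through a logarithm (Theorem 4.4). At fixed overlap, the condition $\beta=O(n^{-2})$ obtained from [9] relaxes to the optimal order $1/\ln n$. In this range an equilibrium can have nearly maximal regret. Overlapping equilibria therefore agree even when they are false consensuses.

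We then turn to order effects. Under substitutes, for two protocols that always reach stable perceptions, we bound the mean squared disagreement without any overlap assumption (Theorem 4.7). The number of agents is replaced by the number who speak in the case of consensus, and by the information cost in the case of equilibrium. This part adapts the method of Braverman, Garg, Ma, Nguyen and Woodruff [5], which rests on the cut-and-paste property [3] and an inequality of Jayram [8]. The inequality in [5] treats two hypotheses with bounded likelihood ratios. We need an arbitrary finite target and arbitrary signals, and handle them by pruning the protocol.

A separate literature bounds disagreement under approximate common knowledge [11, 12, 13]. Those bounds need no independence, but they become small only when the overlap approaches one. The elementary bound $1-\rho$ below is of this kind.

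## 2 The Communication Model

We use the model of [9]. All logarithms are natural, and Appendix A collects the standard facts that we need.

**Stimulus and Target.** An information structure is a joint law of signals $\mathbf X=(X_1,\dots,X_n)$ and a target $W$. All take values in finite sets, whose sizes never enter our bounds. The signals are *substitutes* if they are independent given $W$.

**Protocols.** Agent $i$ sees $X_i$. A protocol $\Pi$ is a finite binary tree. At each internal node, a specified agent writes a specified binary function of her signal on a public board. The leaf reached on stimulus $\mathbf x$ is $\Pi(\mathbf x)$. Spelling messages in binary puts every terminating protocol of [9] in this form. The *information cost* of $\Pi$ is $c(\Pi)=\mathrm H(\Pi(\mathbf X))$.

**Histories and Beliefs.** The stimuli that produce a given board form a rectangle $B_1\times\dots\times B_n$. Every rectangle arises in this way, since each agent can announce whether $X_i\in B_i$. We therefore identify *histories* $h$ with rectangles of positive probability. The belief at $h$ is $\mathbf q_h(\omega)=\Pr[W=\omega\mid h]$, and the *regret* of $h$ is $\mathrm I(\mathbf X;W\mid h)$.

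## 3 Stability and Overlap

**Definition 3.1 (Stable Perception [9, 10]).** A history $h$ is an *$\epsilon$-consensus* if $\mathrm I(X_i;W\mid h)\le\epsilon$ for every $i$. It is a *$\beta$-equilibrium* if
$$\mathrm I(f(X_i);W\mid h)\le\beta\,\mathrm H(f(X_i)\mid h)$$
for every $i$ and every function $f$.

In a consensus, no single agent has much left to tell. In an equilibrium, no single message is worth more than it costs. A history consisting of one stimulus is stable in both senses.

**Definition 3.2 (Worst-case Disagreement).** The *overlap* of $h$ and $h'$ is $\min\{\Pr[h\mid h'],\Pr[h'\mid h]\}$. Let $\Delta_{\rm con}(n,\epsilon,\rho)$ be the supremum of $D_{TV}(\mathbf q_h,\mathbf q_{h'})$ over all structures with $n$ substitutes and all pairs of $\epsilon$-consensuses with overlap at least $\rho$. Define $\Delta_{\rm eq}(n,\beta,\rho)$ in the same way for $\beta$-equilibria.

In this notation, Theorem 4.2 of [9] says that $\Delta_{\rm con}\le\sqrt{2n\epsilon/\rho}$. Throughout, $0<\rho<1$ and
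$$L=\ln(1/\rho).$$

## 4 Impact of Overlap and the Number of Agents

This section states the results and explains the main ideas. Complete proofs are in Appendices B and C.

### 4.1 Substitutes + Consensus ⇒ Monostable Perception

**Theorem 4.1 (Tight Bound for Consensus).** For $n\ge1$, $\epsilon\ge0$ and $0<\rho<1$, let
$$U_{\rm con}=\sqrt{2n\epsilon L}+\sqrt{2\epsilon\,\frac{1-\rho}{\rho}}+\frac{4n\epsilon}{L}\cdot\frac{1-\rho}{\rho}.$$
Then
$$\frac1{32}\min\{1-\rho,\,U_{\rm con}\}\ \le\ \Delta_{\rm con}(n,\epsilon,\rho)\ \le\ \min\Big\{1-\rho,\ U_{\rm con},\ \sqrt{2n\epsilon\tfrac{1-\rho}{\rho}}\Big\}.$$
Moreover, for fixed $n$ and $\rho$,
$$\lim_{\epsilon\downarrow0}\frac{\Delta_{\rm con}(n,\epsilon,\rho)}{\sqrt{2\epsilon}}=\Psi_n(\rho):=\max\Big\{\sum_{i=1}^n\sqrt{w_i}\ :\ w_i\ge0,\ \prod_{i=1}^n(1+w_i)\le\frac1\rho\Big\}.$$

The last entry of the upper bound is a slight refinement of the argument in [9], and it shows that the theorem there is contained in this one. The improvement lies in $U_{\rm con}$. Its three terms correspond to three ways of disagreeing: many agents each supply weak evidence, one agent sees a rare signal, or all agents jointly confirm a rare interpretation.

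Making each term smaller than $d/3$, and using $L\ge1-\rho$, gives a threshold form.

**Corollary 4.2.** Let $\epsilon,d>0$. Under substitutes, two $\epsilon$-consensuses satisfy $D_{TV}(\mathbf q_h,\mathbf q_{h'})<d$ whenever their overlap exceeds
$$\max\Big\{\frac{18\epsilon}{d^2},\ \frac{12n\epsilon}{d},\ \exp\Big(-\frac{d^2}{18n\epsilon}\Big)\Big\}.$$

For example, take $n\ge3$, $d=1/n$ and $\epsilon=1/(18n^3\ln n)$. The threshold $2n\epsilon/d^2$ of [9] is $1/(9\ln n)$, while the new threshold is $1/n$.

**Joint Effect ≤ Individual Effects + Interaction.** Passing from $h$ to $h\cap h'$ multiplies the belief by one likelihood factor per agent. The next lemma controls the nonlinear part of such a product. Write $\mathrm{kl}(a,b)$ for the KL divergence between Bernoulli laws with means $a$ and $b$. Put
$$g(x)=\frac{e^x-1}{x},\qquad g(0)=1.$$

**Lemma 4.3 (Product Inequality).** If $0<b_i\le a_i\le1$ and $\prod_i b_i\ge e^{-L}$, then
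$$\prod_i\frac{a_i}{b_i}-1\ \le\ \sum_i\Big(\frac{a_i}{b_i}-1\Big)+2\big(g(L)-1\big)\sum_i\mathrm{kl}(a_i,b_i).$$

The coefficient does not depend on the number of factors.

### 4.2 Substitutes + Equilibrium ⇒ Logarithmic Dependence on $n$

**Theorem 4.4 (Tight Bound for Equilibrium).** For $n\ge1$, $\beta\ge0$ and $0<\rho<1$, let
$$U_{\rm eq}=L\sqrt{8\beta\ln\Big(1+\frac nL\Big)}+26\,\beta\,\frac{1-\rho}{\rho}\,\ln\frac1{1-\rho^{1/n}}.$$
Then
$$\frac1{448}\min\{1-\rho,\,U_{\rm eq}\}\ \le\ \Delta_{\rm eq}(n,\beta,\rho)\ \le\ \min\{1-\rho,\,U_{\rm eq}\}.$$

At fixed overlap, $\Delta_{\rm eq}$ thus has order $\min\{1,\sqrt{\beta\ln(n+1)}\}$. By comparison, [9, Proposition 3.3] converts an equilibrium into an $\epsilon$-consensus under a condition that forces $\beta=O(\epsilon^2)$. The theorem of [9] then needs $\epsilon=O(1/n)$, hence $\beta=O(n^{-2})$. For bounded alphabets one can take $\epsilon=O(\beta)$ instead, but this still needs $\beta=O(1/n)$.

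The gain has a simple source. When the overlap is substantial, most agents exclude only a small part of their signal space. Announcing such an exclusion is cheap, so at equilibrium it must carry very little information.

**Example 4.5 (Agreement Despite False Consensus).** Let $W$ be uniform on $\{-1,1\}$. Given $W$, let each $X_i$ independently equal $W$ with probability $(1+\delta)/2$ and $-W$ otherwise. Since $\mathrm I(X_i;W)\le\delta^2$, the empty board is a $\delta^2$-consensus and a $\beta$-equilibrium for $\beta=\delta^2/\ln2$.

Take $\delta^2=n^{-1/2}$ and let $n\to\infty$. The majority of the signals recovers $W$ with probability tending to one, so the regret of the empty board tends to its maximum $\ln 2$. Yet by Theorem 4.4, for fixed $\rho$, every $\beta$-equilibrium having overlap at least $\rho$ with the empty board has a belief within $o(1)$ of the prior. A bound in terms of regret cannot detect this.

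**No Rare Interpretations ⇒ No Last Term.** The last terms of $U_{\rm con}$ and $U_{\rm eq}$ come from target values of small probability.

**Proposition 4.6.** Under substitutes, let $h,h'$ be $\epsilon$-consensuses (respectively, $\beta$-equilibria) with overlap at least $\rho$. Let $V$ be $U_{\rm con}$ (respectively, $U_{\rm eq}$) without its last term. If every nonzero entry of $\mathbf q_h$ and $\mathbf q_{h'}$ is at least $V/2$, then $D_{TV}(\mathbf q_h,\mathbf q_{h'})\le2V$.

For equilibria, this bound is logarithmic in both $n$ and $1/\rho$.

### 4.3 Order Effect

Now run two protocols on the same random stimulus, for example the same policies in two different orders. Averaging over the stimulus removes the need for an overlap assumption.

**Theorem 4.7 (Little Communication ⇒ Small Order Effect).** There is a universal constant $C$ such that the following holds under substitutes. Let $\Pi,\Pi'$ be protocols, and put $h=\Pi(\mathbf X)$ and $h'=\Pi'(\mathbf X)$.

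(a) Suppose $h,h'$ are almost surely $\epsilon$-consensuses. Let $N,N'$ be the numbers of distinct agents who write in the two runs. Then
$$\mathbb E\big[D_{TV}(\mathbf q_h,\mathbf q_{h'})^2\big]\le C\epsilon\,\mathbb E[N+N'].$$

(b) Suppose $h,h'$ are almost surely $\beta$-equilibria. Then
$$\mathbb E\big[D_{TV}(\mathbf q_h,\mathbf q_{h'})^2\big]\le C\beta\,\mathbb E\Big[\ln\frac1{\Pr[h'\mid h]}+\ln\frac1{\Pr[h\mid h']}\Big]\le C\beta\big(c(\Pi)+c(\Pi')\big).$$

Where [9] bounds the squared distance by $2n\epsilon/\rho$, part (b) has no $n$ and depends on the overlap through its logarithm. The proof compares the true law of the signals with the product of their marginals. It cuts the protocol short before these two laws can separate.

**Tightness.** Give $k$ agents the signals of Example 4.5 and the others constant signals. Let $\Pi$ be silent, and let $\Pi'$ reveal the $k$ signals. Both upper bounds are at most $Ck\delta^2$. With $Z=\sum_{i\le k}X_i$, Cauchy–Schwarz shows that the mean squared distance is
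$$\frac14\mathbb E\big[\mathbb E[W\mid\mathbf X]^2\big]\ge\frac{\mathbb E[WZ]^2}{4\,\mathbb E[Z^2]}\ge\frac{k^2\delta^2}{4(k+k^2\delta^2)}\ge\frac18\min\{1,k\delta^2\}.$$

## 5 Conclusion and Discussion

Under substitutes, we have determined up to constant factors how much two overlapping stable perceptions can differ, for both notions of stability in [9]. At fixed overlap, consensuses are governed by $n\epsilon$ and equilibria by $\beta\ln(n+1)$. Overlapping perceptions can therefore agree without being accurate. We have not optimized the constants in the uniform bounds, and exact formulas for $\Delta_{\rm con}$ and $\Delta_{\rm eq}$ remain open. It would also be interesting to know how much conditional dependence the logarithmic bound can tolerate.

## References

[1] S. Aaronson. The complexity of agreement. STOC, 2005.

[2] R. Aumann. Agreeing to disagree. *Annals of Statistics* 4, 1976.

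[3] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS* 68, 2004.

[4] G. Bennett. Probability inequalities for the sum of independent random variables. *JASA* 57, 1962.

[5] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016. arXiv:1506.07216.

[6] R. Frongillo, E. Neyman, B. Waggoner. Agreement implies accuracy for substitutable signals. EC, 2023. arXiv:2111.03278.

[7] J. Geanakoplos, H. Polemarchakis. We can't disagree forever. *Journal of Economic Theory* 28, 1982.

[8] T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. APPROX-RANDOM, 2009.

[9] Y. Kong. Multistable perception, false consensus, and information complements. arXiv:2310.11857, 2023.

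[10] Y. Kong, G. Schoenebeck. False consensus, information theory, and prediction markets. ITCS, 2023. arXiv:2206.02993.

[11] D. Monderer, D. Samet. Approximating common knowledge with common beliefs. *Games and Economic Behavior* 1, 1989.

[12] Z. Neeman. Approximating agreeing to disagree results with common $p$-beliefs. *Games and Economic Behavior* 12, 1996.

[13] C. Pawlowitsch, S. Schrott, D. Toneian. Delta-epsilon-common knowledge and quantitative agreement theorems. arXiv:2606.11902, 2026.

[14] Y. Polyanskiy, Y. Wu. *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.

[15] F. Topsøe. Bounds for entropy and divergence for distributions over a two-element set. *Journal of Inequalities in Pure and Applied Mathematics* 2, 2001.

## A Tools from Information Theory

Write $\mathrm{Hel}(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2^2$, and let $\mathrm H_2(b)$ be the entropy of a Bernoulli law with mean $b$. We use the following standard facts [14].

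- $D_{KL}$ and $\mathrm{Hel}$ are jointly convex. Also, $D_{KL}$ is additive over products and obeys data processing.
- $2D_{TV}(\mu,\nu)^2\le D_{KL}(\mu,\nu)\le\sum(\mu-\nu)^2/\nu$. These are Pinsker's inequality and the $\chi^2$ bound.
- $\mathrm{Hel}\le\min\{D_{KL},2D_{TV}\}$, and $D_{TV}(\mu,\nu)^2\le1-\langle\sqrt\mu,\sqrt\nu\rangle^2$.
- $\mathbb E_\mu Z\le D_{KL}(\mu,\nu)+\ln\mathbb E_\nu e^Z$. This is the variational inequality.
- $\mathrm I(X;W)\le\mathbb E_\omega D_{KL}(P_{X\mid W=\omega},\nu)$ for every $\nu$, with equality when $\nu$ is the law of $X$.

Substitutes remain substitutes given any history $h$, and consequently $\mathrm I(\mathbf X;W\mid h)\le\sum_i\mathrm I(X_i;W\mid h)$ [10].

Finally, $g(x)=\int_0^1e^{xu}\,du$ is increasing and log-convex, and $g(x)\le(e^x+1)/2$.

## B Proofs for Sections 4.1 and 4.2

### B.1 The Product Inequality

**Lemma B.1.** Let $\ell>0$, $b=e^{-\ell}$, $w=e^\ell-1$ and $s,t\in[0,1]$. Put $a=b+s(1-b)$, so that $a/b=1+sw$. Then
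$$wst\le g(\ell)\,\mathrm{kl}(a,b)+(g(\ell)-1)t^2,\tag{1}$$
$$\tfrac12\ell s^2\le\mathrm{kl}(a,b)\le ws^2.\tag{2}$$

*Proof.* Let $Z$ equal $1$ on success and $-1/w$ on failure. Under Bernoulli$(b)$ it has mean $0$ and second moment $1/w$. Under Bernoulli$(a)$ it has mean $s$.

As in Bennett's argument [4], we use that $(e^x-1-x)/x^2$ is increasing on $\mathbb R$. Since $\ell tZ\le\ell$,
$$\mathbb E_b\,e^{\ell tZ}\le1+t^2(e^\ell-1-\ell)/w.$$
The variational inequality gives $\ell ts\le\mathrm{kl}(a,b)+t^2(e^\ell-1-\ell)/w$. Multiplying by $w/\ell=g(\ell)$ proves (1).

Taking $t=s$ gives $\mathrm{kl}(a,b)\ge s^2(\ell-1+\ell/w)$. This is at least $\ell s^2/2$, because $\ell/2+\ell/w=(\ell/2)\coth(\ell/2)\ge1$. The upper bound in (2) is the $\chi^2$ bound. ∎

*Proof of Lemma 4.3.* We first show that for $0<\ell\le M$,
$$2g(\ell)g(M)\le(e^\ell+1)g(M)\le2g(M+\ell).\tag{3}$$
The first inequality is $g(\ell)\le(e^\ell+1)/2$. For the second, concavity of $\tanh$ on $[0,\infty)$ gives
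$$2(e^{M+\ell}-1)=(e^\ell+1)(e^M-1)\Big(1+\frac{\tanh(\ell/2)}{\tanh(M/2)}\Big)\ge(e^\ell+1)(e^M-1)\Big(1+\frac\ell M\Big).$$
Dividing by $M+\ell$ proves (3).

Discard the indices with $b_i=1$. Put $\ell_i=\ln(1/b_i)$ and $y_i=a_i/b_i-1$, and order the indices so that $\ell_1\ge\dots\ge\ell_n$. Since $g$ is increasing, it suffices to prove the lemma with $L=\sum_i\ell_i$. We use induction on $n$, the case $n\le1$ being immediate.

For $n\ge2$, put $\ell=\ell_n$ and $M=\sum_{i<n}\ell_i$, so that $M\ge\ell$. Put $K=\sum_{i<n}\mathrm{kl}(a_i,b_i)$ and $k=\mathrm{kl}(a_n,b_n)$. There are $s,t\in[0,1]$ with
$$Y:=\prod_{i<n}(1+y_i)-1=s(e^M-1),\qquad y_n=t(e^\ell-1).$$
Data processing, applied to the AND of independent bits, gives $\mathrm{kl}(\prod_{i<n}a_i,\,e^{-M})\le K$. By (2), $t^2\le2k/\ell$. Hence (1), with $M$ in place of $\ell$, yields
$$Yy_n\le(e^\ell-1)\big[g(M)K+(g(M)-1)t^2\big]\le(e^\ell-1)g(M)K+2g(\ell)(g(M)-1)k.$$
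The induction hypothesis says that $Y-\sum_{i<n}y_i\le2(g(M)-1)K$. Adding the two bounds,
$$\prod_{i\le n}(1+y_i)-1-\sum_{i\le n}y_i\le\big[(e^\ell+1)g(M)-2\big]K+2g(\ell)(g(M)-1)k.$$
By (3) and $g(\ell)\ge1$, both coefficients are at most $2(g(M+\ell)-1)$. ∎

### B.2 From a Stable History to the Overlap

Fix a history $h$. In Sections B.2 and B.3, $\mathbb E$ denotes expectation over $\omega\sim\mathbf q_h$, and $\omega$ ranges over the support of $\mathbf q_h$.

**Lemma B.2.** If $a(\omega)\in[0,1]$ has mean $b>0$ and $J=\mathbb E\,\mathrm{kl}(a,b)$, then
$$\mathbb E(a/b-1)_+\le\sqrt{J(1-b)/(2b)}.$$

*Proof.* The case $b=1$ is trivial. Otherwise let $v=\mathbb E(a-b)_+$. The laws $\mathbf q_ha/b$ and $\mathbf q_h(1-a)/(1-b)$ are at total variation distances $v/b$ and $v/(1-b)$ from $\mathbf q_h$. Their KL divergences from $\mathbf q_h$, averaged with weights $b$ and $1-b$, equal $J$. Pinsker's inequality gives $J\ge2v^2/(b(1-b))$, which is the claim. ∎

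**Lemma B.3.** Assume substitutes, and let $h'$ be a history with $\Pr[h'\mid h]\ge\rho$. There are functions $a_i(\omega)\in[0,1]$, with means $b_i$ satisfying $\prod_ib_i\ge\rho$, such that
$$D_{TV}(\mathbf q_{h\cap h'},\mathbf q_h)\le\mathbb E\prod_i(1+y_i)-1,\qquad y_i:=(a_i/b_i-1)_+ .\tag{4}$$
Moreover, $J_i:=\mathbb E\,\mathrm{kl}(a_i,b_i)$ is at most $\epsilon$ if $h$ is an $\epsilon$-consensus, and at most $\beta\mathrm H_2(b_i)$ if $h$ is a $\beta$-equilibrium.

*Proof.* Write $h'=\prod_iB_i'$. Let $\alpha_i(\omega)=\Pr[X_i\in B'_i\mid h,W=\omega]$ and $p_i=\mathbb E\alpha_i$. Put $F=\prod_i\alpha_i$ and $r=\Pr[h'\mid h]$. By conditional independence, $r=\mathbb EF$ and $\mathbf q_{h\cap h'}=\mathbf q_hF/r$. Therefore
$$D_{TV}(\mathbf q_{h\cap h'},\mathbf q_h)=\mathbb E(F/r-1)_+=\mathbb E(1-F/r)_+.\tag{5}$$
We take $a_i=1-\lambda+\lambda\alpha_i$ and $b_i=1-\lambda+\lambda p_i$, where $\lambda\in[0,1]$ is chosen as follows.

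If $\prod_ip_i\ge r$, take $\lambda=1$. Since $\alpha_i/p_i$ has mean one,
$$\mathbb E(1-F/r)_+\le\mathbb E\Big(1-\prod_i\frac{\alpha_i}{p_i}\Big)_+\le\sum_i\mathbb E\Big(1-\frac{\alpha_i}{p_i}\Big)_+=\sum_i\mathbb Ey_i,$$
which implies (4).

If $\prod_ip_i<r$, continuity gives a $\lambda$ with $\prod_ib_i=r$. Since $a_i\ge\alpha_i$, we have $F/r\le\prod_i(a_i/b_i)\le\prod_i(1+y_i)$, and (4) follows again.

In both cases, joint convexity gives
$$J_i\le\lambda\,\mathbb E\,\mathrm{kl}(\alpha_i,p_i)=\lambda\,\mathrm I(\mathbf 1[X_i\in B_i'];W\mid h).$$
At a consensus this is at most $\epsilon$. At an equilibrium it is at most $\lambda\beta\mathrm H_2(p_i)$, and $\lambda\mathrm H_2(p_i)\le\mathrm H_2(b_i)$ by concavity. ∎

Put $\ell_i=\ln(1/b_i)$ and $w_i=e^{\ell_i}-1$, so that $\sum_i\ell_i\le L$. Indices with $b_i=1$ have $y_i=J_i=0$ and contribute nothing below. Write the right side of (4) as $S_1+S_2$, where $S_1=\sum_i\mathbb Ey_i$. Lemma B.2, and Lemma 4.3 applied to $\max\{a_i(\omega),b_i\}$, give
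$$S_1\le\sum_i\sqrt{J_iw_i/2},\qquad S_2\le2g(L)\sum_iJ_i.\tag{6}$$

### B.3 Upper Bounds

Let $h,h'$ have overlap at least $\rho$. Both $\mathbf q_h$ and $\mathbf q_{h'}$ dominate $\rho\,\mathbf q_{h\cap h'}$ entrywise, so their distance is at most $1-\rho$. For each remaining bound, it suffices by symmetry and the triangle inequality to bound $D_{TV}(\mathbf q_{h\cap h'},\mathbf q_h)$ by half the stated quantity.

*Upper bounds in Theorem 4.1.* By (6) and $g(L)=(1-\rho)/(\rho L)$,
$$\Delta_{\rm con}\le\sqrt{2\epsilon}\,\Psi_n(\rho)+\frac{4n\epsilon}L\cdot\frac{1-\rho}\rho.\tag{7}$$
The function $\sqrt g$ is convex and equals $1$ at $0$, so $\sqrt{g(\ell)}\le1+(\ell/L)\sqrt{g(L)}$ for $\ell\in[0,L]$. Hence
$$\sqrt{e^\ell-1}=\sqrt{\ell g(\ell)}\le\sqrt\ell+\frac\ell L\sqrt{e^L-1}.$$
Sum this over any $\ell_i\ge0$ with $\sum_i\ell_i\le L$, and apply Cauchy–Schwarz. We obtain $\Psi_n(\rho)\le\sqrt{nL}+\sqrt{(1-\rho)/\rho}$, so $\Delta_{\rm con}\le U_{\rm con}$.

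For the last bound, note that $\mathbb E\,\mathrm{kl}(F,r)=\mathrm I(\mathbf 1_{h'};W\mid h)\le n\epsilon$. Lemma B.2 applied to $F$ then bounds (5) by $\sqrt{n\epsilon(1-\rho)/(2\rho)}$. ∎

For equilibria we need some entropy estimates. Let $\phi(x)=x\ln(1+1/x)$, with $\phi(0)=0$. This function is increasing, concave and at most $1$. For $b=e^{-\ell}\in(0,1)$ and $w=e^\ell-1$, put $\eta=\ln\frac1{1-b}=\ln(1+1/w)$. Then
$$\tfrac12\ell\eta\le\mathrm H_2(b)\le2\ell\eta.\tag{8}$$
Sharper constants appear in [15]. To check (8), write $\mathrm H_2(b)=b\ell+(1-b)\eta$. The upper bound follows from $b\le\eta$ and $1-b\le\ell$. For the lower bound we may assume $b\le1/2$ by symmetry, and then $\eta\le2b$.

Next, $\phi(\ell)\le\phi(w)\le2\phi(\ell)$. The second inequality holds because $w\le2\ell$ when $\ell\le1$, while $\phi(\ell)\ge\ln2$ when $\ell\ge1$. Since $w\eta=\phi(w)$ and $\ell\eta\le\phi(\ell)$, (8) gives
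$$\tfrac12\ell\phi(\ell)\le w\mathrm H_2(b)\le\min\{4\ell\phi(\ell),\,2\ell\},\qquad\mathrm H_2(b)\le2\phi(\ell).\tag{9}$$

*Upper bound in Theorem 4.4.* Put $m=L/n$ and $\eta_*=\ln\frac1{1-e^{-m}}$. The function $\sqrt{x\phi(x)}$ is increasing and concave, being the geometric mean of two such functions. By (6), (9) and Jensen's inequality,
$$S_1\le\sqrt{2\beta}\sum_i\sqrt{\ell_i\phi(\ell_i)}\le n\sqrt{2\beta m\phi(m)}=L\sqrt{2\beta\ln(1+n/L)}.$$
It remains to show that $S_2\le13\beta(e^L-1)\eta_*$.

Suppose first that $m\le2$. By (6), (9) and Jensen's inequality,
$$S_2\le4\beta g(L)\,n\phi(m)=4\beta(e^L-1)\,\phi(m)/m.$$
Moreover, $\phi(m)/m\le\phi(e^m-1)/m=g(m)\eta_*\le g(2)\eta_*$. Since $4g(2)<13$, the claim follows.

Now suppose that $m>2$, and order the agents so that $\ell_1\ge\dots\ge\ell_n$. By (2) and (9),
$$\mathbb Ey_i^2\le2w_i^2J_i/\ell_i\le4\beta w_i\le4\beta e^{\ell_i}.$$
Group the monomials of degree at least two in $\prod_i(1+y_i)$ by their two smallest indices. Using $1+y_k\le e^{\ell_k}$ and Cauchy–Schwarz,
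$$S_2=\sum_{i<j}\mathbb E\Big[y_iy_j\prod_{k>j}(1+y_k)\Big]\le4\beta\sum_{i<j}\exp\Big(\frac{\ell_i+\ell_j}2+\sum_{k>j}\ell_k\Big).$$
With $M=\sum_k\ell_k\le L$, each exponent is at most
$$M-\frac12\sum_{k\le j}\ell_k\le M\Big(1-\frac j{2n}\Big)\le L-\frac{jm}2.$$
Therefore
$$S_2\le4\beta e^L\sum_{j\ge2}(j-1)e^{-jm/2}=\frac{4\beta e^Le^{-m}}{(1-e^{-m/2})^2}\le\frac{4\beta(e^L-1)\eta_*}{(1-e^{-1})^2(1-e^{-2})}.$$
The last step uses $e^{-m}\le\eta_*$ and $L\ge m>2$. The resulting constant is below $13$. ∎

*Proof of Proposition 4.6.* Both proofs above show that $Y=\sum_iy_i$ has mean at most $V/2$. Each $\omega$ in the support has probability at least $V/2$, so $Y\le1$ on the support. Thus $\prod_i(1+y_i)-1\le e^Y-1\le2Y$, and (4) is at most $V$. The same holds with $h$ and $h'$ exchanged. ∎

### B.4 Lower Bounds

**Lemma B.4.** Let $1\le k\le n$, $\epsilon>0$, $b=\rho^{1/k}$ and $w=1/b-1$. Let $A$ be either
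$$k\sqrt{2\epsilon w}\qquad\text{or}\qquad\frac{2k\epsilon}L\cdot\frac{1-\rho}\rho.$$
There is a substitutes structure with a binary target, $k$ binary signals and $n-k$ constant signals, with the following properties.

- For $i\le k$, $\mathrm I(X_i;W)\le\epsilon$ and $\mathrm H(X_i)\ge\mathrm H_2(b)/2$.
- Some stimulus of probability at least $\rho$ has a posterior at distance at least $\frac18\min\{1-\rho,A\}$ from the prior.

*Proof.* Let $\Pr[W=1]=\pi\le1/2$ and $s\in[0,1]$. For $i\le k$, let $X_i=1$ with probability $b$ if $W=0$, and with probability $a=b+s(1-b)$ if $W=1$. Then $\mathrm I(X_i;W)\le\pi\,\mathrm{kl}(a,b)$. By concavity, $\mathrm H(X_i)\ge(1-\pi s)\mathrm H_2(b)\ge\mathrm H_2(b)/2$.

Put $z=\pi((1+sw)^k-1)$. The stimulus with $X_1=\dots=X_k=1$ has probability $\rho(1+z)$. It raises the probability of $W=1$ by
$$(1-\pi)\frac z{1+z}\ge\frac14\min\{1,z\}.$$
It thus suffices to arrange that $\pi\,\mathrm{kl}(a,b)\le\epsilon$ and $2z\ge\min\{1-\rho,A\}$.

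For the first value of $A$, take $\pi=1/2$ and $s=\min\{1,\sqrt{2\epsilon/w}\}$. The information bound follows from (2). If $s=1$, then $2z=1/\rho-1\ge1-\rho$. Otherwise $2z\ge ksw=A$.

For the second value, take $s=1$ and $\pi=\min\{1/2,k\epsilon/L\}$. Then $\mathrm{kl}(1,b)=L/k$ and $2z=2\pi(1-\rho)/\rho$, so both requirements hold. ∎

In each example, let $h$ be the empty board and let $h'$ be the single stimulus. Their overlap is at least $\rho$, and both are $\epsilon$-consensuses. The lower bounds are trivial when $\epsilon=0$ or $\beta=0$, so we assume these parameters are positive.

*Lower bound in Theorem 4.1.* Let $U_1,U_2,U_3$ be the three terms of $U_{\rm con}$. The first value of $A$ is at least $U_1$ when $k=n$, since then $w\ge L/n$. It equals $U_2$ when $k=1$. The second value equals $U_3/2$ when $k=n$. The largest of these is at least $U_{\rm con}/4$. ∎

*Lower bound in Theorem 4.4.* Take $k=n$ and $\epsilon=\beta\mathrm H_2(b)/2$, so that $\mathrm I(X_i;W)\le\beta\mathrm H(X_i)$. A function of a binary signal is constant or injective, so the empty board is a $\beta$-equilibrium.

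Let $U_1,U_2$ be the two terms of $U_{\rm eq}$. By (9), the first value of $A$ is at least $n\sqrt{\beta m\phi(m)/2}=U_1/4$. By (8), the second is at least $\frac12\beta\eta_*(1-\rho)/\rho=U_2/52$. The larger is at least $U_{\rm eq}/56$. ∎

*The limit in Theorem 4.1.* By (7), the limit superior is at most $\Psi_n(\rho)$. For the converse, fix $\gamma\in(0,1)$ and $w_i>0$ with $\prod_i(1+w_i)<1/\rho$. Put $b_i=1/(1+w_i)$ and $u_i=\gamma\sqrt{2\epsilon w_i}$. Let $W$ be uniform on $\{-1,1\}$. For small $\epsilon$, define conditionally independent signals by
$$\Pr[X_i=0\mid\omega]=\frac1{1+2w_i},\qquad\Pr[X_i=\pm1\mid\omega]=\frac{w_i\pm\omega(1+w_i)u_i}{1+2w_i}.$$
Take $h=\{0,1\}^n$ and $h'=\{-1,0\}^n$.

Given $h$ and $W=\omega$, the signal $X_i$ is $0$ with probability $b_i/(1+\omega u_i)$. Taylor expansion gives
$$\mathrm I(X_i;W\mid h)\le\max_\omega\mathrm{kl}\Big(\frac{b_i}{1+\omega u_i},b_i\Big)=\frac{u_i^2}{2w_i}+O(\epsilon^{3/2})=\gamma^2\epsilon+O(\epsilon^{3/2}).$$
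Also $\Pr[h'\mid h]\to\prod_ib_i>\rho$. By symmetry, $h$ and $h'$ are $\epsilon$-consensuses with overlap at least $\rho$ for all small $\epsilon$.

Finally, $\mathbf q_h(\omega)$ is proportional to $\prod_i(1+\omega u_i)$, and $\mathbf q_{h'}(\omega)=\mathbf q_h(-\omega)$. Their distance is
$$\sum_iu_i+O(\epsilon)=\gamma\sqrt{2\epsilon}\sum_i\sqrt{w_i}+O(\epsilon).$$
Divide by $\sqrt{2\epsilon}$ and let $\epsilon\to0$. Then let $\gamma\to1$ and let $(w_i)$ approach a maximizer in the definition of $\Psi_n(\rho)$. ∎

## C Proofs for Section 4.3

For a protocol $\Sigma$ and an input law $\mu$, let $\mu^\Sigma$ be the law of the final board, viewed as a bit string. The next lemma is due to Jayram [8]; see also [5, Lemma 2]. We include the argument to fix the constant.

**Lemma C.1.** For product laws $\mu=\prod_i\mu_i$ and $\nu=\prod_i\nu_i$,
$$\mathrm{Hel}(\mu^\Sigma,\nu^\Sigma)\le4\sum_i\mathrm{Hel}\big((\mu_i\times\nu_{-i})^\Sigma,\nu^\Sigma\big).$$

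*Proof.* Let $\psi_A$ be the square root of the law of the board when the agents in $A$ draw from $\mu_i$ and the others from $\nu_i$. This is a unit vector. Put $\Phi(A)=\|\psi_A-\psi_\emptyset\|^2$. For disjoint $A,B$, the rectangle property gives $\langle\psi_A,\psi_B\rangle=\langle\psi_{A\cup B},\psi_\emptyset\rangle$, so $\Phi(A\cup B)=\|\psi_A-\psi_B\|^2$.

For disjoint $A_1,\dots,A_k$, it follows that $\sum_{j<j'}\Phi(A_j\cup A_{j'})\le k\sum_j\Phi(A_j)$. If $k$ is even, a random perfect matching contains each pair with probability $1/(k-1)$. Some matching therefore merges the sets in pairs while multiplying $\sum_j\Phi(A_j)$ by at most $k/(k-1)$.

Start with the singletons, padded with empty sets so that their number is a power of two, and merge repeatedly. The total factor is at most $4$, because $\prod_{j\ge1}(1-2^{-j})\ge\frac12\big(1-\sum_{j\ge2}2^{-j}\big)=\frac14$. ∎

Fix a final history $h$ of $\Pi$ and condition everything on it. Let $P_\omega=\prod_iP_{i,\omega}$ be the law of $\mathbf X$ given $W=\omega$. Let $P=\mathbb E_\omega P_\omega$ be the law of $\mathbf X$, and let $Q=\prod_iQ_i$ be the product of its marginals. Our goal is to bound
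$$\mathcal D=\mathbb E\big[D_{TV}(\mathbf q_{h\cap h'},\mathbf q_h)^2\mid h\big].$$
For an auxiliary protocol $\Sigma$, let $N_\Sigma$ be its number of distinct writers, and put
$$G=\mathbb E_\omega\mathrm{Hel}(P_\omega^\Sigma,Q^\Sigma),\qquad\xi=P[\Sigma(\mathbf X)\ne\Pi'(\mathbf X)].$$

**Lemma C.2.**

(i) $\mathcal D\le2G+4\xi$.

(ii) If $h$ is an $\epsilon$-consensus, then $G\le4\epsilon\,\mathbb E_QN_\Sigma$. If $h$ is a $\beta$-equilibrium, then $G\le4\beta\,\mathrm H(Q^\Sigma)$.

(iii) If $Z\in[0,M]$ is a function of the final board of $\Sigma$, then $\mathbb E_QZ\le2\mathbb E_PZ+2MG$. The same holds with $P$ and $Q$ exchanged.

*Proof.* (i) By Bayes' rule,
$$\mathbb E_\omega\mathrm{Hel}(P_\omega^{\Pi'},Q^\Sigma)=\sum_z\Big\|\sqrt{P^{\Pi'}(z)\,\mathbf q_{h\cap z}}-\sqrt{Q^\Sigma(z)\,\mathbf q_h}\Big\|^2,$$
where the first vector is zero if $P^{\Pi'}(z)=0$. The squared distance from the unit vector $\sqrt{\mathbf q_{h\cap z}}$ to the line spanned by $\sqrt{\mathbf q_h}$ is $1-\langle\sqrt{\mathbf q_{h\cap z}},\sqrt{\mathbf q_h}\rangle^2$. This is at least $D_{TV}(\mathbf q_{h\cap z},\mathbf q_h)^2$, so the sum is at least $\mathcal D$. On the other hand,
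$$\mathrm{Hel}(P_\omega^{\Pi'},Q^\Sigma)\le2\,\mathrm{Hel}(P_\omega^\Sigma,Q^\Sigma)+4D_{TV}(P_\omega^{\Pi'},P_\omega^\Sigma),$$
and the right side averages to at most $2G+4\xi$.

(ii) For fixed $\mathbf x_{-i}$, let $f(x_i)=\Sigma(x_i,\mathbf x_{-i})$. Lemma C.1, the bound $\mathrm{Hel}\le D_{KL}$, convexity, and $Q_i=\mathbb E_\omega P_{i,\omega}$ give
$$G\le4\sum_i\mathbb E_{\mathbf x_{-i}\sim Q_{-i}}\,\mathrm I(f(X_i);W\mid h).$$
Whether agent $i$ ever writes depends only on $\mathbf x_{-i}$, and $f$ is constant if she does not. This proves the consensus bound.

At an equilibrium, each information term is at most $\beta\mathrm H(f(X_i)\mid h)$. The level set of $f$ containing $x_i$ is the $i$th side $B_i(\mathbf x)$ of the rectangle of $\Sigma(\mathbf x)$. The averaged entropies therefore sum to
$$\mathbb E_Q\sum_i\ln\frac1{Q_i(B_i(\mathbf X))}=\mathrm H(Q^\Sigma).$$

(iii) By convexity, $\mathrm{Hel}(P^\Sigma,Q^\Sigma)\le G$. Now apply $u\le2v+2(\sqrt u-\sqrt v)^2$ to the two probabilities of each board. ∎

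*Proof of Theorem 4.7.* We show that $\mathcal D\le160\,\epsilon\,\mathbb E[N'\mid h]$ in case (a). In case (b) we show that $\mathcal D\le6880\,\beta K$, where
$$K=\mathrm H(P^{\Pi'})=\mathbb E\Big[\ln\frac1{\Pr[h'\mid h]}\,\Big|\,h\Big].$$
Averaging over $h$, exchanging the protocols, and applying the triangle inequality through $\mathbf q_{h\cap h'}$ then gives the theorem with $C=13760$. The last inequality in (b) holds because conditioning reduces entropy. We may assume $\epsilon,\beta>0$, since the zero cases follow by taking limits.

**(a)** Put $\bar N=\mathbb E[N'\mid h]$. If nobody writes, the belief does not move, so $\mathcal D\le\bar N$. This settles the case $\epsilon>1/16$.

Otherwise let $T=\lfloor1/(16\epsilon)\rfloor$, so that $T\ge1/(32\epsilon)$. Let $\Sigma$ follow $\Pi'$ but stop as soon as $T$ distinct agents have written. By (ii) and (iii),
$$G\le4\epsilon(2\bar N+2TG)\le8\epsilon\bar N+G/2,$$
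so $G\le16\epsilon\bar N$. Markov's inequality gives $\xi\le\bar N/T\le32\epsilon\bar N$. By (i), $\mathcal D\le160\epsilon\bar N$.

**(b)** Pinsker's inequality gives $\mathcal D\le\frac12\mathrm I(\Pi'(\mathbf X);W\mid h)\le K/2$. This settles the case $\beta>1/64$. Otherwise let $T=1/(64\beta)\ge1$.

*Pruning.* The protocol $\Sigma$ walks down the tree of $\Pi'$. It keeps track of the rectangle $\prod_jB_j$ of inputs in $h$ that reach the current node under $\Sigma$. At an internal node with writer $i$ and binary function $\varphi$, it applies the first rule that fits.

1. If $Q(\prod_jB_j)<e^{-T}$, it stops.
2. If both parts of $B_i$ cut out by $\varphi$ have $Q_i$-mass at least $e^{-T}$, agent $i$ writes $\varphi(x_i)$.
3. Otherwise she writes the bit of a part with the larger mass, whatever her signal is.

Each side always has $Q_j$-mass at least $e^{-T}$, so one step multiplies the mass of the rectangle by at least $e^{-T}$. By rule 1, every reachable final board then has $Q^\Sigma$-mass at least $e^{-2T}$. In particular, there are at most $e^{2T}$ such boards.

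*Entropy under $P$.* Let $\mathcal B$ be the event that $\Pi'(\mathbf X)$ has $P^{\Pi'}$-mass below $e^{-T}$. By Markov's inequality, $P(\mathcal B)\le K/T$.

Suppose rule 3 changes a bit on input $\mathbf x$, and consider the first such node. Every input in $h$ with the same $\Pi'$-board as $\mathbf x$ reaches that node under $\Sigma$, and its $i$th coordinate lies in the smaller part. That part has $Q_i$-mass below $e^{-T}$. Since $Q_i$ is the $i$th marginal of $P$, we conclude that $\mathbf x\in\mathcal B$.

Outside $\mathcal B$, therefore, $\Sigma(\mathbf X)$ is the unique final board of $\Sigma$ that is a prefix of $\Pi'(\mathbf X)$. The event $\mathcal B$ is itself determined by $\Pi'(\mathbf X)$, so
$$\mathrm H(P^\Sigma)\le K+P(\mathcal B)\cdot2T\le3K.$$

*Entropy under $Q$.* Let $\mu=(P^\Sigma+Q^\Sigma)/2$. Then $0\le\ln(1/\mu)\le2T+1$ on the reachable boards. The $\chi^2$ bound gives
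$$D_{KL}(P^\Sigma,\mu)\le\sum\frac{(P^\Sigma-Q^\Sigma)^2}{2(P^\Sigma+Q^\Sigma)}\le\mathrm{Hel}(P^\Sigma,Q^\Sigma)\le G.$$
By (iii) and $T\ge1$,
$$\mathrm H(Q^\Sigma)\le\mathbb E_Q\ln\frac1\mu\le2\big(\mathrm H(P^\Sigma)+G\big)+2(2T+1)G\le6K+8TG.$$
By (ii), $8TG\le\frac12\mathrm H(Q^\Sigma)$. Hence $\mathrm H(Q^\Sigma)\le12K$ and $G\le48\beta K$.

*Conclusion.* A board at which rule 1 stops has $Q^\Sigma$-mass below $e^{-T}$. By Markov's inequality, rule 1 applies with $Q$-probability at most $12K/T$. By (iii), it applies with $P$-probability at most $24K/T+2G$. The boards of $\Sigma$ and $\Pi'$ can differ only on this event or on $\mathcal B$. Thus
$$\xi\le25K/T+2G\le1696\,\beta K,$$
and (i) gives $\mathcal D\le6880\,\beta K$. ∎
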